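# Which Kleene Stars Does a Union of Conjunctive Regular Path Queries Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unions of conjunctive regular path queries (UCRPQs) are often studied over simple regular expressions, in which a star is applied only to a letter, a word, or a set of letters. We ask whether an arbitrary one-way UCRPQ is *equivalent* to a query of this kind.

We characterize when it is, and show that the problem is ExpSpace-complete for each of the three kinds of star. If the input has stars only on single words, deciding whether stars on single letters suffice is $\Pi^p_2$-complete. We also extend boundedness by letter, so far studied for single-letter stars, to all one-way UCRPQs.

Our tool is a syntactic preorder of the query, on words that may contain a missing edge. It also gives a transfer theorem. Consider a class of regular languages that contains the finite languages and the full language, and is closed under union, intersection, concatenation and quotients. Then equivalence to a UCRPQ over the class is decidable exactly when membership in the class is.

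## 1 Introduction

Conjunctive regular path queries (CRPQs) and their unions are the usual model of navigational queries on graph databases. In query logs, most stars have the form $a^*$ or $(a_1+\dots+a_n)^*$ (Figueira et al. 2020). This has motivated work on simple fragments for containment (Figueira et al. 2020), semantic tree-width (Figueira and Morvan 2025), minimization (Figueira, Morvan and Romero 2025) and boundedness (Figueira et al. 2024). The last paper also allows $w^*$ for a word $w$.

These results assume that the query is already written in the fragment. We ask whether it *can* be written there. Inspecting its languages one at a time does not answer this. For instance, $(aa)^+$ has no expression with stars on sets of letters only, but
$$\exists x\;\, x\xrightarrow{(aa)^+}x \quad\equiv\quad \exists x\;\, x\xrightarrow{a^+}x,$$
since a cycle can be traversed twice. Likewise, in
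$$q_0=\exists x,y\;\, x\xrightarrow{c(a+b)^*c\,+\,aa\,+\,bb}y$$
one may replace $(a+b)^*$ by $(b+\varepsilon)(ab)^*(a+\varepsilon)$, since any other word over $\{a,b\}$ already contains a match.

Two cases of the question have been solved. When no star is allowed in the target, it is the boundedness problem. Barceló, Figueira and Romero (2019) proved this ExpSpace-complete, even for two-way queries, using distance automata. When the input has only stars $a^*$, Figueira et al. (2024) determine the letters whose stars can be removed, and show that there is a unique maximal set of them. Their notion of *boundedness by letter* is our starting point. We know of no earlier procedure that decides whether an arbitrary UCRPQ can be moved into one of the recursive simple fragments.

**Contributions.** We characterize and decide equivalence to a query whose stars come from a prescribed *budget* of letter sets and primitive words (with their powers). The problem is ExpSpace-complete. It is $\Pi^p_2$-complete when the input has only stars $w^*$ and the target only stars $a^*$. A rewriting, if one exists, can keep the variables and atoms of the input and change only their languages. We also prove the transfer theorem stated in the abstract, and extend boundedness by letter to arbitrary UCRPQs. All queries in this paper are one-way.

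The method compares words by their effect on the query inside arbitrary databases. A special symbol $\bot$ stands for a missing edge, so that "the query never needs to cross many repetitions of $v$" becomes the inequality $v\le v\bot v$. As a special case, we obtain the ExpSpace bound for one-way boundedness without distance automata.

Several ingredients come from the theory of word languages. Our preorder is modelled on the syntactic order of Pin (1995). The inequality for stars on letter sets, and its use with factorization forests, are due to Pin and Weil (1997). The role of commutation for stars on words goes back to Ginsburg and Spanier (1966). Our finite summaries of paths are in the spirit of the containment algorithms of Florescu, Levy and Suciu (1998) and Calvanese et al. (2000).

**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 develops the preorder, and Section 5 proves the characterizations. Sections 6 and 7 give the upper and lower bounds. Section 8 treats boundedness by letter, and Section 9 concludes.

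## 2 Preliminaries

**Words.** Let $\mathbb A$ be a finite nonempty alphabet. We write $\mathrm{alph}(u)$ for the set of letters of $u$, and $\mathrm{Fact}(L)$ for the set of factors of words in $L$. Every nonempty word is a power of a unique primitive word, its *root*. The set of primitive words is $\mathrm{Prim}$. The words $xy$ and $yx$ are *conjugate*. We use two classical facts about nonempty words $v,w$ (Lothaire 1983):

- They commute if and only if they have the same root.
- If $v^{|w|+1}\in\mathrm{Fact}(w^*)$, then their roots are conjugate. This follows from the Fine–Wilf theorem.

**Queries.** A *database* is a finite nonempty directed graph with edges labelled in $\mathbb A$, together with a possibly empty tuple of distinguished vertices. A *CRPQ* is a conjunction of atoms $x\xrightarrow{L}y$, with $L$ regular, in which some variables are existentially quantified. We assume it has at least one variable. A *UCRPQ* is a finite disjunction of CRPQs with the same free variables.

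A *match* of $q$ maps the variables of one disjunct to vertices, sending the free variables to the distinguished tuple. For each atom $x\xrightarrow{L}y$, it also gives a directed path from the image of $x$ to that of $y$ with label in $L$. We write $G\models q$ if $G$ has a match. Satisfaction is preserved by homomorphisms. Containment $\subseteq$ and equivalence $\equiv$ are defined as usual and are decidable (Calvanese et al. 2000).

A *relabelling* of $q$ is obtained by changing only the languages of its atoms. For a class $\mathcal C$ of languages, $q$ is *$\mathcal C$-definable* if it is equivalent to a UCRPQ whose languages all belong to $\mathcal C$.

Unless stated otherwise, languages are given by ordinary regular expressions or NFAs. The exception is the class $\mathrm{UCRPQ}(\mathrm{SSF},\mathbf w^*)$ of Figueira et al. (2024). There, each atom is either $w^*$ for a word $w$, or an expression without stars that may use $w^n$ and $w^{\le n}$ with $n$ in binary.

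For a query $q$, we let $k$ be the largest number of variables in a disjunct. We fix an $\varepsilon$-free NFA for each atom, and let $Q$ be the disjoint union of their state sets. If a path is shortest among those with given endpoints and label in $L$, then an accepting run along it never visits a vertex twice in the same state.

**Sketches and contexts.** Let $\mathbb A_\bot=\mathbb A\cup\{\bot\}$. A *sketch* is a finite directed multigraph with a distinguished tuple and with edges labelled by words of $\mathbb A_\bot^+$. It stands for the following database: replace every edge by a path that spells its label through fresh inner vertices, and then delete the edges labelled $\bot$.

A *context* $C$ is a sketch with one unlabelled edge, the *hole*. We write $C[u]$ for the result of labelling the hole with $u$.

An *expansion* of $q$ is the sketch obtained from a disjunct by choosing a word in each atom's language, contracting the atom if the word is $\varepsilon$. A database satisfies $q$ exactly when some expansion maps homomorphically to it. Hence $q\subseteq q'$ if and only if every expansion of $q$ satisfies $q'$.

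## 3 Main Results

A *budget* is a pair $(\mathcal B,R)$. Here $\mathcal B$ is a family of subsets of $\mathbb A$ closed under taking subsets, and $R\subseteq\mathrm{Prim}$ is closed under conjugation. Let $\mathcal C(\mathcal B,R)$ be the closure under union and concatenation of:

- the finite languages;
- the languages $B^*$ with $B\in\mathcal B$;
- the languages $w^*$ such that the root of $w$ is in $R$.

We abbreviate "$\mathcal C(\mathcal B,R)$-definable" to "$(\mathcal B,R)$-definable". The five *standard budgets* are the following.

| Stars allowed | $\mathcal B$ | $R$ |
|---|---|---|
| none (boundedness) | $\emptyset$ | $\emptyset$ |
| on letters | sets of size at most 1 | $\emptyset$ |
| on words | $\emptyset$ | $\mathrm{Prim}$ |
| on letter sets | all sets | $\emptyset$ |
| on letter sets and on words | all sets | $\mathrm{Prim}$ |

The *syntactic preorder* of $q$ is defined on $\mathbb A_\bot^+$ by
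$$u\le v \iff \text{for every context } C,\ \ C[u]\models q \text{ implies } C[v]\models q .$$
Equivalent queries have the same preorder. We write $u\sim v$ for $u\le v\le u$, and put ${\uparrow}u=\{v\in\mathbb A^+ : u\le v\}$.

A word $v\in\mathbb A^+$ is *idempotent* if $v\sim vv$. An idempotent word $v$ is

- *essential* if $v\not\le v\bot v$;
- *rigid* if $v\not\le vyv$ for some $y\in\mathrm{alph}(v)^+$.

Let $X(q,\mathcal B)$ consist of the rigid words together with the essential words $v$ such that $\mathrm{alph}(v)\notin\mathcal B$.

**Theorem 1.** *A UCRPQ $q$ is $(\mathcal B,R)$-definable if and only if the words of $X(q,\mathcal B)$ have finitely many roots, all of them in $R$. In that case, $q$ is equivalent to one of its relabellings over $\mathcal C(\mathcal B,R)$.*

The *definability problem* asks, given $q$ and a budget $(\mathcal B,R)$, whether $q$ is $(\mathcal B,R)$-definable. The family $\mathcal B$ is given by its maximal sets, and $R$ is either a finite list or $\mathrm{Prim}$.

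**Theorem 2.**
1. *The definability problem is in ExpSpace, and it is ExpSpace-hard for each standard budget. A rewriting can be computed whenever one exists.*
2. *If $q\in\mathrm{UCRPQ}(\mathrm{SSF},\mathbf w^*)$ and all sets in $\mathcal B$ have size at most 1, the problem is in $\Pi^p_2$. For such queries it is $\Pi^p_2$-hard already for the budget of stars on letters.*

For the budget without stars, item 1 is due to Barceló, Figueira and Romero (2019), and the upper bound in item 2 to Figueira et al. (2024).

Call a class of regular languages over $\mathbb A$ *robust* if it contains the finite languages and is closed under binary union, intersection, concatenation, and the quotients $x^{-1}Ly^{-1}=\{u: xuy\in L\}$. Let
$$F=\mathrm{Fact}\big(\mathbb A\cup\{v: v\text{ is essential for } q\}\big).$$

**Theorem 3.** *Let $\mathcal C$ be robust. The following are equivalent for a UCRPQ $q$:*
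1. *$q$ is $\mathcal C$-definable.*
2. *$F$ is included in a member of $\mathcal C$, and ${\uparrow}u\cap K\in\mathcal C$ for all $u\in\mathbb A^+$ and all $K\in\mathcal C$.*
3. *Some $K\in\mathcal C$ includes $F$ and satisfies ${\uparrow}u\cap K\in\mathcal C$ for all $u\in\mathbb A^+$.*
4. *$q$ is equivalent to one of its relabellings over $\mathcal C$.*

**Corollary 4.** *Let $\mathcal C$ be robust.*
1. *Suppose one can decide whether a regular language belongs to $\mathcal C$, and whether it is included in a member of $\mathcal C$. Then $\mathcal C$-definability is decidable.*
2. *If $\mathbb A^*\in\mathcal C$, then $\mathcal C$-definability is decidable if and only if membership in $\mathcal C$ is.*
3. *For the aperiodic languages, definability is ExpSpace-complete.*

For example, item 2 gives decidability for the levels $\Sigma_3$ and $\Sigma_4$ of the quantifier alternation hierarchy on words, whose membership problems are decidable (Place and Zeitoun 2019; Place 2018).

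Since relabellings suffice, shape and languages can be optimized together. Suppose $q$ is $\mathcal C$-definable and also equivalent to a UCRPQ with few atoms, or of small tree-width, or without unions. Then one query has both properties. For tree-width at least 2, compare Figueira and Morvan (2025, Theorem 3.13).

Finally, for $A\subseteq\mathbb A$, call $q$ *$A$-bounded* if it is equivalent to a UCRPQ whose expressions have no letter of $A$ under a star.

**Theorem 5.** *Let $q$ be any UCRPQ.*
1. *$q$ is $A$-bounded if and only if no essential word contains a letter of $A$. Hence there is a greatest such $A$. Deciding $A$-boundedness, given $q$ and $A$, is ExpSpace-complete.*
2. *Suppose $q$ is $(\mathcal B,R)$-definable. Then there is a least $R'$ for which it is $(\mathcal B,R')$-definable, and a least $\mathcal B'$ for which it is $(\mathcal B',R)$-definable. There need not be a budget that is least in both components.*

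## 4 The Syntactic Preorder

**Observation 6.**
1. *The preorder $\le$ is compatible with concatenation.*
2. *If a sketch satisfies $q$, it still does after its labels are replaced by $\le$-larger ones.*
3. *Every rigid word is essential.*
4. *Whether $v\in X(q,\mathcal B)$ depends only on $\mathrm{alph}(v)$ and the $\sim$-class of $v$.*

*Proof.* For (1), absorb the surrounding words into the context. For (2), replace the labels one at a time. For (3), $C[v\bot v]$ maps homomorphically to $C[vyv]$, so $v\bot v\le vyv$. Item (4) follows from (1). ∎

We next relate $\le$ to the languages used in a query. For a UCRPQ $p$ and $u,v\in\mathbb A_\bot^+$, write $u\sqsubseteq_p v$ if $xuy\in L$ implies $xvy\in L$ for all $x,y\in\mathbb A^*$ and all languages $L$ of $p$. This preorder is compatible with concatenation. If $u$ is not a factor of any word in these languages, then $u\sqsubseteq_p v$ for every $v$.

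**Lemma 7.** *Let $p$ have at most $m$ variables per disjunct, and let $C[u]\models p$. Then there is a factorization $u=u_0\cdots u_j$ into nonempty words, with $j\le m$, such that $C[v_0\cdots v_j]\models p$ whenever $u_i\sqsubseteq_p v_i$ for all $i$.*

*Proof.* Fix a match. Split the path in the hole at those inner vertices that are images of variables. No path of the match starts or ends strictly inside a piece, and no other edge is attached there. So every path of the match consists of edges outside the hole and complete traversals of pieces.

Replace the traversals of $u_i$ by traversals of $v_i$, one at a time. Each replacement keeps the label of the path in its language. In particular, $v_i$ contains no $\bot$ if it is traversed. The result is a match in $C[v_0\cdots v_j]$. ∎

**Types.** Let $\mu(u)\subseteq Q\times Q$ be the transition relation of $u$, which is empty if $u$ contains $\bot$. The *type* of $u$ is
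$$\tau(u)=\{(\mu(u_0),\dots,\mu(u_j)) : u=u_0\cdots u_j,\ j\le k,\ \text{each }u_i\ne\varepsilon\}.$$
Since $\mu(u)=\mu(v)$ implies $u\sqsubseteq_q v$, Lemma 7 shows that $\tau(u)=\tau(v)$ implies $u\sim v$.

Thus $\sim$ is a congruence of finite index. It follows that there are finitely many sets ${\uparrow}u$, all regular. It also follows that every word of $\mathbb A^+$ has an idempotent power. Any two idempotent powers of a word are equivalent, since $x^i\sim x^{ij}\sim x^j$.

**Lemma 8.** *Let $p\equiv q$, let $v$ be idempotent, and let $y\in\mathbb A_\bot^+$. If $v\sqsubseteq_p y$, then $v\le vyv$. In particular, every essential word is a factor of a word in some language of $p$.*

*Proof.* Let $p$ have at most $m$ variables per disjunct, and let $C[v]\models q$. Then $C[v^{m+3}]\models p$. The factorization from Lemma 7 has at most $m$ splitting points. So one of the $m+1$ middle copies of $v$ lies within a single piece.

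Replacing that copy by $y$ gives $C[v^iyv^j]\models p$ with $i,j\ge1$. Since $v^iyv^j\sim vyv$, we get $C[vyv]\models q$. For the last assertion, take $y=\bot$. ∎

## 5 Characterizations

Both theorems rest on the next lemma. A set $Y\subseteq\mathbb A^+$ is *covered* by a class $\mathcal C$ if there is a finite family $\mathcal L\subseteq\mathcal C$ such that every $u\in Y$ has a language $L_u\in\mathcal L$ with
$$u\in L_u\subseteq{\uparrow}u .$$
Subsets and finite unions of covered sets are covered.

**Lemma 9.** *Let $\mathcal C$ be a class of regular languages that contains the finite languages and is closed under union and concatenation. If $\mathcal C$ covers $F\setminus\{\varepsilon\}$, then $q$ is equivalent to one of its relabellings over $\mathcal C$.*

We first derive Theorems 1 and 3, and then prove the lemma.

### 5.1 Proof of Theorem 1

**Necessity.** Let $p\equiv q$ be a query over $\mathcal C(\mathcal B,R)$. By adding variables and disjuncts, we may assume that each language of $p$ is finite, or is $B^*$ with $B\in\mathcal B$, or is $w^*$ with the root of $w$ in $R$. Let $R_p\subseteq R$ be the finite set of conjugates of the roots of these words $w$. We show that an idempotent word $v$ whose root is outside $R_p$ does not belong to $X(q,\mathcal B)$.

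By Fine–Wilf, for large $\ell$ the word $v^\ell$ is not a factor of any word in the finite languages of $p$ or in its languages $w^*$. Only the languages $B^*$ remain, so $v^\ell\sqsubseteq_p y$ for every $y\in\mathrm{alph}(v)^+$. Lemma 8 gives
$$v\sim v^\ell\le v^\ell yv^\ell\sim vyv,$$
so $v$ is not rigid.

If also $\mathrm{alph}(v)\notin\mathcal B$, then $v^\ell$ lies in none of the languages $B^*$. By Lemma 8, $v^\ell$ is not essential, and hence neither is $v$.

**Sufficiency.** Let $R_0\subseteq R$ be the finite set of roots of $X(q,\mathcal B)$. Every essential word lies in some $B^+$ with $B\in\mathcal B$, or in some $r^+$ with $r\in R_0$. By Lemma 9, it suffices to show that $\mathcal C(\mathcal B,R)$ covers the following three kinds of sets.

*The set $\mathbb A$.* Take $L_a=\{a\}$.

*The set $\mathrm{Fact}(r^*)\setminus\{\varepsilon\}$, for $r\in R_0$.* Take $L_u={\uparrow}u\cap\mathrm{Fact}(r^*)$. The set $\mathrm{Fact}(r^*)$ is a finite union of single words and languages $xr^*y$. Since ${\uparrow}u$ is regular, each set $\{n: xr^ny\in{\uparrow}u\}$ is ultimately periodic. So $L_u$ is a finite union of single words and languages $x'(r^j)^*y$, and it belongs to $\mathcal C(\mathcal B,R)$.

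*The set $B^+$, for $B\in\mathcal B$.* We use the factorization forest theorem (Simon 1990). It states that for every morphism $\varphi$ from $B^+$ to a finite semigroup, there is $h$ such that every word labels the root of a tree of height at most $h$ with these properties:

- Leaves are labelled by letters.
- An inner node has at least two children and is labelled by the concatenation of their labels.
- If a node has three or more children, their labels have the same image under $\varphi$, and this image is idempotent.

Let $\varphi$ send $u$ to the pair consisting of its $\sim$-class and $\mathrm{alph}(u)$. We show by induction on $i$ that the words having a tree of height at most $i$ are covered. Letters were treated above. For a node $u=u_1u_2$ with two children, take $L_u=L_{u_1}L_{u_2}$.

Now consider a node $u=u_1\cdots u_n$ with $n\ge3$. Then $u$ is idempotent, and each $u_j$ is equivalent to $u$ and has the same alphabet $D\in\mathcal B$. If $u$ is rigid, it lies in $r^+$ for some $r\in R_0$, a set we have already covered. Otherwise take
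$$L_u=L_{u_1}\,D^+\,L_{u_n}.$$
This language contains $u$. For $x\in L_{u_1}$, $y\in D^+$ and $z\in L_{u_n}$, we have
$$u\le uyu\sim u_1yu_n\le xyz,$$
so $L_u\subseteq{\uparrow}u$. Each step of the induction adds finitely many languages. ∎

### 5.2 Proof of Theorem 3

The implications (2) ⇒ (3) and (4) ⇒ (1) are immediate. For (3) ⇒ (4), apply Lemma 9 with $L_u={\uparrow}u\cap K$.

For (1) ⇒ (2), let $p\equiv q$ be a query over $\mathcal C$. For every $K\in\mathcal C$, the language $\mathrm{Fact}(K)$ is the union of the finitely many quotients of $K$, so it belongs to $\mathcal C$. So does
$$K'=\mathrm{Fact}(K)\setminus\{\varepsilon\}=\mathrm{Fact}(K)\cap\mathbb A\cdot\mathrm{Fact}(K).$$
Let $K_0$ be the union of $\mathbb A$ and the languages of $p$. Lemma 8 gives $F\subseteq\mathrm{Fact}(K_0)\in\mathcal C$, which is the first assertion.

Now fix $K\in\mathcal C$. For $u\in\mathbb A^+$, let $S_u=\{v\in\mathbb A^+:u\sqsubseteq_p v\}$. This is the intersection of $\mathbb A^+$ with those quotients of languages of $p$ that contain $u$. Hence there are finitely many sets $S_u$, and $S_u\cap K'\in\mathcal C$.

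For a context $C$, let $L_C=\{u\in\mathbb A^+: C[u]\models p\}$. By Lemma 7, $L_C$ is a union of products $S_{u_0}\cdots S_{u_j}$ with $j$ bounded, and there are only finitely many such products. Since $K'$ is closed under nonempty factors,
$$K'\cap S_{u_0}\cdots S_{u_j}=K'\cap(S_{u_0}\cap K')\cdots(S_{u_j}\cap K').$$
Thus $L_C\cap K'\in\mathcal C$. Finally,
$${\uparrow}u\cap K=K\cap K'\cap\bigcap_{C\,:\,u\in L_C}L_C .$$
Each $L_C$ is a union of $\sim$-classes of $\mathbb A^+$, so this intersection has finitely many distinct terms. It therefore belongs to $\mathcal C$. ∎

### 5.3 Proof of Lemma 9

The main step is to show that a match only needs paths made of boundedly many words of $F$. To prove this, we cut each path of an expansion at its inessential idempotent factors. The result still satisfies $q$ and maps back to the expansion, and each of its remaining stretches is a short product of words of $F$.

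**Claim 10.** *There is $N$ such that $q$ is equivalent to the relabelling $q^-$ that replaces each language $L$ by $L\cap F^N$.*

*Proof.* By Ramsey's theorem, there is $\rho$ with the following property: in any sequence of $\rho$ words of $\mathbb A^+$, some two or more consecutive words have an idempotent product. To see this, colour each pair of boundaries by the $\sim$-class of the word between them, and take a monochromatic triangle.

Clearly $q^-\subseteq q$. For the converse, let $\lambda$ be an expansion of $q$ and let $u$ be one of its labels. Write $u=f_1\cdots f_n$, where each $f_i$ is a letter or an essential word, and $n$ is as small as possible. Group the factors into blocks of $\rho$, followed by one shorter, possibly empty, block.

The $i$-th full block contains an idempotent product $v_i$ of at least two consecutive factors. By minimality of $n$, the word $v_i$ is not essential, so $v_i\le v_i\bot v_i$. Write $u=x_0v_1x_1\cdots v_mx_m$. Then
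$$u\ \le\ u':=x_0v_1\ \bot\ v_1x_1v_2\ \bot\ \cdots\ \bot\ v_mx_m,$$
where $u'=u$ if $m=0$.

Call the maximal $\bot$-free factors of $u'$ its *stretches*. Each stretch occurs in $u$ within two consecutive blocks, so it belongs to $F^{2\rho}$. The first stretch is a prefix of $u$ and the last is a suffix.

Replace every label $u$ of $\lambda$ by $u'$, obtaining $\lambda'$. By Observation 6, $\lambda'\models q$. Sending each stretch to its occurrence in $u$ defines a homomorphism from $\lambda'$ to $\lambda$.

Take a match of $q$ in $\lambda'$ that uses shortest paths. The sketch $\lambda'$ has at most $k$ vertices, so each path visits them at most $k|Q|$ times in total. These visits split the path into at most $k|Q|+1$ parts, each lying within one stretch. Since $F^{2\rho}$ is closed under factors, the label of the path belongs to $F^N$ for
$$N=2\rho\,(k|Q|+1).$$
Hence $\lambda'\models q^-$, and therefore $\lambda\models q^-$. ∎

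We now prove Lemma 9. Let $q'$ be obtained by replacing each language $L$ of $q$ by
$$L'=(L\cap\{\varepsilon\})\ \cup\ \bigcup L_{f_1}\cdots L_{f_n},$$
where the union ranges over $1\le n\le N$ and nonempty $f_1,\dots,f_n\in F$ with $f_1\cdots f_n\in L$. Only finitely many distinct products occur, so $L'\in\mathcal C$.

Since $L\cap F^N\subseteq L'$, Claim 10 gives $q\subseteq q'$. Conversely, $\varepsilon\in L'$ only if $\varepsilon\in L$, and each nonempty word of $L'$ is above a nonempty word of $L$. So every expansion of $q'$ arises from an expansion of $q$ by increasing labels. It satisfies $q$ by Observation 6, and thus $q'\subseteq q$. ∎

## 6 Upper Bound

The algorithms reduce to deciding the preorder. We first bound the number of edges in the contexts that must be examined.

**Lemma 11.** *If $u\not\le v$, there is a context $C$ with at most $k+2$ vertices such that $C[u]\models q$ and $C[v]\not\models q$. Its labelled edges can be assigned to the atoms of one disjunct so that, for an atom with language $L$ and an $n$-state automaton:*
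- *the atom receives at most $n+1$ edges, all labelled in $\mathrm{Fact}(L)$;*
- *it receives at most one edge if all words of $L$ are shorter than $u$.*

*Proof.* Let $D$ be a context with $D[u]\models q$ and $D[v]\not\models q$, whose hole goes from $s$ to $t$. Let $G$ be the part of the database $D[u]$ outside the hole, including $s$ and $t$. Fix a match in $D[u]$ that uses shortest paths.

For each atom, consider the maximal nonempty subpaths of its path that use only edges of $G$. Between two consecutive ones, the path crosses the whole hole. Different crossings leave $s$ in different states, so there are at most $n$ crossings. There are none if all words of $L$ are shorter than $u$.

Let the vertices of $C$ be $s$, $t$ and the images of variables that lie in $G$. These include the distinguished vertices and the endpoints of all the subpaths above. Give $C$ a hole from $s$ to $t$, and one edge for each subpath, with the same endpoints and label.

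The match carries over to $C[u]$. Moreover, $C[v]$ maps homomorphically to $D[v]$, so $C[v]\not\models q$. ∎

**Lemma 12.** *Given $q$, $\tau(u)$ and $\tau(v)$, one can decide whether $u\le v$ in space exponential in the size of $q$.*

*Proof.* A type has exponential size. The type $\tau(xy)$ can be computed from $\tau(x)$ and $\tau(y)$: concatenate a tuple from each, with or without composing the two relations at the junction, and keep the tuples of length at most $k+1$. So we can guess a word letter by letter while storing only its type.

Whether a sketch satisfies $q$ can be read from the types of its labels. Choose one tuple from the type of each label and subdivide the edge accordingly. This gives a graph whose edges carry relations on $Q$. Then map the variables of a disjunct to vertices of this graph, respecting the distinguished tuple. For each atom, test whether some path between the images of its variables has a composed relation that links an initial state of the atom's automaton to a final one. A successful choice yields a match. Conversely, splitting the labels at the images of variables turns a match into a successful choice.

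To verify $u\not\le v$, guess a context as in Lemma 11, storing only the types of its labels. Then apply this test, trying all choices, to $C[u]$ and $C[v]$. Savitch's theorem completes the proof. ∎

### 6.1 Arbitrary queries

*Proof of the upper bound in Theorem 2(1).* Write $X=X(q,\mathcal B)$. By Lemma 12, we can decide whether $v\in X$ in exponential space from $\tau(v)$ and $\mathrm{alph}(v)$. For rigidity, we guess $y$ letter by letter.

If $R$ is a finite list, Theorem 1 says that $q$ is not definable exactly when some word of $X$ lies outside $\bigcup_{r\in R}r^*$. We guess such a word while running a deterministic automaton for each $r^*$.

If $R=\mathrm{Prim}$, we use the following fact:

> $X$ has infinitely many roots if and only if it contains two distinct equivalent words with the same length and the same alphabet.

Suppose $X$ has infinitely many roots. Then two words $x,y\in X$ with different roots have the same class and alphabet. The words $xy$ and $yx$ are distinct, and both have the class and alphabet of $x$, so they are as required. Conversely, let $v,v'$ be such a pair. Then $\{v,v'\}^n\subseteq X$ consists of $2^n$ words of equal length, and these have distinct roots.

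The two words can be guessed in parallel, letter by letter. So in both cases the problem is in ExpSpace, by Savitch's theorem. On a positive instance, a rewriting is found by enumerating the relabellings over the budget and testing equivalence. ∎

*Proof of Corollary 4, except hardness.* The types form a computable finite semigroup on which $\le$ is decidable. So we can compute automata for $F$ and for all the sets ${\uparrow}u$.

For (1), reject if $F$ is included in no member of $\mathcal C$. Otherwise, find such a member $K$ by enumeration and test whether each ${\uparrow}u\cap K$ belongs to $\mathcal C$. This is correct by Theorem 3.

For (2), one direction follows from (1). For the other, consider the query $x\xrightarrow{L}y$ with both variables free. It is equivalent to $x\xrightarrow{L'}y$ only if $L=L'$. By Theorem 3, it is therefore $\mathcal C$-definable exactly when $L\in\mathcal C$.

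For (3), the aperiodic languages form a robust class containing $\mathbb A^*$ (Schützenberger 1965). So $q$ is definable if and only if all sets ${\uparrow}u$ are aperiodic. This holds exactly when $x^n\sim x^{n+1}$ for every $x\in\mathbb A^+$ and every idempotent power $x^n$. To refute it, guess $\tau(x)$, compute powers until one is idempotent, and apply Lemma 12. ∎

### 6.2 Queries with stars on words

*Proof of the upper bound in Theorem 2(2).* We may assume that the starred words are nonempty. For an atom $w^*$, use a cycle with $|w|$ states. For the other atoms, use trimmed acyclic automata. The algorithm never constructs these automata.

*An idempotent exponent.* Choose a common multiple $P$ of the lengths of the starred words that exceeds the length of every word in the other atoms. Such a $P$ can be computed, in binary, in polynomial time.

Let $x\in\mathbb A^+$ and $z=x^P$. The relation $\mu(z)$ is empty on the acyclic automata and is contained in the identity on the cycles. So $\mu(zz)=\mu(z)$.

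A factorization of $z^{2k+1}$ with at most $k$ splitting points leaves some copy of $z$ unsplit, and we can duplicate that copy. Such a factorization of $z^{2k+2}$ leaves some copy of $zz$ unsplit, and we can shorten it to $z$. Hence $\tau(z^{2k+1})=\tau(z^{2k+2})$. With $M=(2k+1)P$, the word $x^M$ is therefore idempotent for every $x$.

*Polynomially many inequalities.* Let $R_q$ be the set of conjugates of roots of starred words. The query is $(\emptyset,R_q)$-definable, so by Theorem 1 every essential word has its root in $R_q$. All idempotent powers of a word have the same class and alphabet. Thus $q$ is $(\mathcal B,R)$-definable if and only if $r^M\notin X(q,\mathcal B)$ for every $r\in R_q\setminus R$. There are two cases.

- If $\mathrm{alph}(r)\notin\mathcal B$, the condition is $r^M\le r^M\bot r^M$.
- Otherwise $r$ is a letter $a$, and the condition is that $a^M$ is not rigid. This is equivalent to $a^M\le a^{M+1}$. Indeed, $a^Maa^M\sim a^{M+1}$, and iterating $a^M\le a^{M+1}$ gives $a^M\le a^{M+j}$ for all $j$.

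*Refuting one inequality $u\le v$.* Here $u=r^M$ is longer than every word in an atom without a star. So Lemma 11 gives a witness context $C$ with polynomially many edges.

Each label of $C$ is a product of polynomially many powers $x^i$, with $|x|$ polynomial and $i$ of polynomial bit length. For atoms without stars, this follows from their syntax. For a factor of $w^*$, we first reduce the exponent below $2M$ using $w^M\sim w^{2M}$, which does not affect satisfaction. Thus $C[u]$ and $C[v]$ are polynomial-size *succinct CQs*, that is, conjunctions of atoms $x^i$ with $i$ in binary.

The existence of a homomorphism between the databases described by two succinct CQs is in NP (Figueira et al. 2024, Section 4.1). Distinguished vertices can be marked by loops with fresh letters. It follows that satisfaction of $q$ in such a database is in NP: guess an expansion in succinct form and test for a homomorphism. For an atom $w^*$, an exponent smaller than the number of vertices suffices.

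To refute definability, we guess $r$ and $C$, verify $C[u]\models q$ in NP, and verify $C[v]\not\models q$ in coNP. This is a $\Sigma^p_2$ procedure. ∎

## 7 Lower Bound

We use three known results.

- Boundedness of CRPQs is ExpSpace-hard (Barceló, Figueira and Romero 2019, Theorem 11).
- Containment of CRPQs whose atoms are letters or stars of letter sets is ExpSpace-hard (Figueira et al. 2020).
- Containment of CRPQs whose atoms are letters or stars of letters is $\Pi^p_2$-hard (Figueira et al. 2020).

**The first three standard budgets.** Given a CRPQ $q$, form $\hat q$ over $\mathbb A\times\{0,1\}$ by replacing each letter $a$ with $(a,0)+(a,1)$. Let $\pi$ erase the second component and fix $\bot$. Then $G\models\hat q$ if and only if $\pi(G)\models q$. Every context over $\mathbb A$ is the projection of a context over the new alphabet. So $u\le v$ holds for $\hat q$ exactly when $\pi(u)\le\pi(v)$ holds for $q$.

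If $q$ is bounded, so is $\hat q$, and $\hat q$ is definable for every budget.

Otherwise $q$ has an essential word $v$, by Theorem 1. All $2^{n|v|}$ preimages of $v^n$ are then essential for $\hat q$. They have distinct roots, and at most two of them use only one letter. By Theorem 1, $\hat q$ is not definable for any budget whose letter sets have size at most 1.

**The last two standard budgets, and aperiodic languages.** Let $q_1,q_2$ be CRPQs whose atoms are letters or stars of letter sets. Take fresh letters $b,c,d$, let $H=((b+c)(b+c))^*$, and put
$$q=q_2\ \vee\ \big(q_1\wedge\exists y,z\;\, y\xrightarrow{dHd}z\big).$$
If $q_1\subseteq q_2$, then $q\equiv q_2$. This query has stars only on letter sets, and its languages are aperiodic.

Otherwise, take a database $G$ over the original alphabet with $G\models q_1$ and $G\not\models q_2$. Let $C$ consist of $G$ and a separate path formed by a $d$-edge, the hole, and another $d$-edge. Adding this path cannot make $q_2$ true. So for $u\in\{b,c\}^+$,
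$$C[u]\models q\iff u\in H\iff |u|\text{ is even}.$$
An idempotent word $v\in\{b,c\}^+$ has even length, because $v\sim vv$. For a letter $e$ of $v$, the word $vev$ has odd length, so $v$ is rigid. Every primitive word over $\{b,c\}$ has an idempotent power, so the rigid words have infinitely many roots. Hence $q$ is not definable for any budget.

Also, $c^n\not\sim c^{n+1}$ for all $n\ge1$, so $q$ is not definable with aperiodic languages. This completes the proofs of Theorem 2(1) and Corollary 4.

**The $\Pi^p_2$ bound.** Use the same construction, with $q_1,q_2$ having stars only on letters and with $H=(cc)^*$. Writing $dHd$ as three atoms puts $q$ in $\mathrm{UCRPQ}(\mathrm{SSF},\mathbf w^*)$.

If $q_1\subseteq q_2$, then $q\equiv q_2$ and stars on letters suffice. Otherwise, an idempotent power of $c$ is rigid, as above, and no budget with $R=\emptyset$ suffices. This completes the proof of Theorem 2(2). ∎

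## 8 Boundedness by Letter and Least Budgets

*Proof of Theorem 5(1).* Suppose $p\equiv q$ has no letter of $A$ under a star. Then the words in the languages of $p$ contain a bounded number of occurrences of letters of $A$. All powers of an essential word are essential, and by Lemma 8 they are factors of such words. So no essential word contains a letter of $A$.

Conversely, suppose that no essential word contains a letter of $A$. Then every word in a language $L\cap F^N$ of Claim 10 has at most $N$ occurrences of letters of $A$. Split the runs of an automaton for this language at these occurrences. This writes the language as a finite union of products of letters and regular languages over $\mathbb A\setminus A$, as required.

For the upper bound, guess an essential word containing a letter of $A$ and use Lemma 12. Hardness is the case $A=\mathbb A$. ∎

For queries with stars only on letters, our definition agrees with that of Figueira et al. (2024), which requires the rewriting to stay in that fragment. Indeed, by Theorem 1 such a query has no rigid word, and each of its essential words uses a single letter. By Theorem 1 again, the stars $a^*$ with $a\notin A$ suffice exactly when no essential word contains a letter of $A$.

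*Proof of Theorem 5(2).* By Theorem 1, the least $R'$ consists of the conjugates of the roots of $X(q,\mathcal B)$.

For fixed $R$, the condition on rigid words does not depend on the family of letter sets. Call a set $B$ *forced* if the essential words with alphabet exactly $B$ have infinitely many roots, or a root outside $R$. There are finitely many alphabets, so $q$ is $(\mathcal B',R)$-definable exactly when $\mathcal B'$ contains all forced sets. The least $\mathcal B'$ consists of their subsets.

For the last assertion, consider the query $q_0$ of the introduction. It is definable with $R=\emptyset$, using $(a+b)^*$, and with $\mathcal B=\emptyset$, using $(ab)^*$. A budget least in both components would thus be $(\emptyset,\emptyset)$.

Let $v$ be an idempotent power of $ab$, and let $C$ be the path formed by a $c$-edge, the hole and another $c$-edge. Then $C[v]\models q_0$ and $C[v\bot v]\not\models q_0$. So $v$ is essential, and $q_0$ is not bounded. ∎

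Since this $v$ uses two letters, even stars on letters do not suffice for $q_0$. A query can therefore be expressible with stars on letter sets, and also with stars on words, without being expressible with stars on letters.

## 9 Conclusion

The essential and rigid words of a UCRPQ determine which budgets of simple stars can express it. Deciding this has the same worst-case complexity as containment.

**Size of rewritings.** We compute rewritings by enumeration and have not bounded their size. For unions of conjunctive queries as the target, the optimal size is triply exponential (Barceló, Figueira and Romero 2019).

**Prescribed periods.** A budget containing $r$ permits $(r^j)^*$ for every $j$. Theorem 1 identifies the roots that are needed, but not the exponents.

**Two-way navigation.** Our proofs use the fact that a directed path crosses each piece of a subdivided edge in one sweep. This fails in the presence of inverse letters.

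**Open problem 13.** *Is it decidable whether a two-way UCRPQ is equivalent to one whose stars are applied only to single words over letters and their inverses?*
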